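\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof that fair redistricting is hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A legal district map can still deny a party its share of seats.
Kueng, Mixon and Villar proved that it is $\mathsf{NP}$-complete to decide whether voters in the plane can be divided into convex districts of bounded diameter and nearly equal population so that one party wins at least a prescribed number of them.
They also proved that hardness persists on instances for which a legal map is easy to find.
This note gives a short proof of both statements.
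We reduce from vertex cover in arbitrary graphs, placing the voters on a square grid and recording the edges in their preferences, so that no graph has to be drawn in the plane.
\end{abstract}

\section{Introduction}

Whoever draws the districts for an election has considerable influence over its outcome.
Rules on population and shape limit this influence, but they leave room for gerrymandering.
It is therefore natural to ask for an algorithm that searches the legal maps for one that gives a party adequate representation.

Kueng, Mixon and Villar~\cite{KMV} showed that this task is intractable in the worst case.
In their model, voters are points in the plane, and a map is \textit{legal} if
\begin{itemize}
\item its districts have nearly equal populations, and
\item its districts have bounded diameters and disjoint convex hulls.
\end{itemize}
A map is \textit{fair} if a designated party wins at least a given number of districts.
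Their theorem says that the existence of a fair legal map is $\mathsf{NP}$-complete, and that it stays hard when legality alone is easy.
Their proof, which builds on the hardness proof for planar $k$-means~\cite{MNV}, starts from planar 3-SAT.
It draws the formula using an algorithm of Chrobak and Payne~\cite{CP}, bends the edges near each clause, and surrounds the edges with chains of ``towns'' of voters.
Most of the work goes into controlling the spacing, parity and numerical precision of these chains.

We know of no other proof of this theorem, although hardness is known in many other models of redistricting.
Early results are due to Altman~\cite{Altman} and to Puppe and Tasn\'adi~\cite{PT}, and connected districts in planar graphs are treated in~\cite{Dippel}.
Chuang, Hanguir and Stein~\cite{CHS} give a short proof that drawing competitive districts is hard on grids where legal maps are easy to find.
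Their reduction is from subset sum and relies on populations written in binary, whereas the model of~\cite{KMV} lists voters one at a time.

In this note, we prove the theorem of~\cite{KMV} by a direct reduction from vertex cover.
We put a town at each point of a square grid and a single voter between each two neighboring towns.
A town that declines one of these voters forces the next town to accept that voter, and the effect travels to the end of the row or column.
Rows and columns place no constraints on each other, so they may cross freely, and the grid can serve as the adjacency matrix of any graph.
As a result, the proof needs no planar source problem, no drawing algorithm and no rounding estimates.

Several ingredients come from earlier work.
Towns of coincident voters, and the use of the diameter bound to pass a choice along a chain, are from~\cite{KMV}.
Giving each vertex a row and a column that meet on the diagonal follows the pattern of reductions to Marx's grid tiling problem~\cite{Marx}; see~\cite[Chapter~14]{Cygan}, which also treats a variant with monotone constraints along rows and columns.
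The closest construction we know is that of Eiben, Fomin, Panolan and Simonov~\cite{EFPS}, who reduce from grid tiling in a model where voters go to the nearest ballot box.
Each of their cells has supporters at its center, opponents near its four sides, and a winning margin of one vote.
Their cell populations grow exponentially across the grid, so their instances do not have the population balance required here.

\section{Main result}

We begin by recalling the model of~\cite{KMV}.
Write $[n]:=\{1,\ldots,n\}$.
There are $n$ voters, whose locations and preferences are given by explicitly listed functions $\mathsf{loc}\colon[n]\to\mathbb{Q}^2$ and $\mathsf{pref}\colon[n]\to\{0,1\}$.
As in~\cite{KMV}, voters may share a location.
A \textbf{map} is a partition $D_1\sqcup\cdots\sqcup D_k=[n]$ into $k$ districts.
For rational numbers $\gamma\in(0,1)$ and $d>0$ and an integer $m>0$, consider the following conditions:
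\begin{itemize}
\item[(F1)]
Each district satisfies $\big||D_l|-\frac{n}{k}\big|\leq\gamma\frac{n}{k}$.
\item[(F2)]
The convex hulls of $\mathsf{loc}(D_1),\ldots,\mathsf{loc}(D_k)$ are pairwise disjoint.
\item[(F3)]
Each set $\mathsf{loc}(D_l)$ has Euclidean diameter at most $d$.
\item[(F4)]
Voters with preference $1$ form a strict majority in at least $m$ districts.
\end{itemize}

\begin{definition}\
\begin{itemize}
\item[(a)]
A map is \textbf{legal} if (F1)--(F3) hold, and \textbf{fair} if (F4) holds.
\item[(b)]
\textbf{$(\gamma,d)$-legal redistricting} asks, given $(n,k,\mathsf{loc})$, whether some map is legal.
\item[(c)]
\textbf{Fair $(\gamma,d)$-legal redistricting} asks, given $(n,k,\mathsf{loc},m,\mathsf{pref})$, whether some map is both legal and fair.
\end{itemize}
\end{definition}

\begin{theorem}[Kueng--Mixon--Villar~\cite{KMV}]
\label{thm.main}
Fix any rational numbers $\gamma\in(0,1)$ and $d>0$.
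Then fair $(\gamma,d)$-legal redistricting is $\mathsf{NP}$-complete.
Moreover, it is $\mathsf{NP}$-hard under a promise that makes $(\gamma,d)$-legal redistricting decidable in polynomial time.
\end{theorem}

We will present the reduction, determine its legal maps, and then determine when one of them is fair.
Recall that a \textbf{vertex cover} of a graph is a set of vertices that contains an endpoint of every edge.
The hardness proof uses only one outside result:

\begin{proposition}[Karp~\cite{Karp}]
\label{prop.karp}
Given a graph $G=(V,E)$ and an integer $t$ with $0\leq t<|V|$, it is $\mathsf{NP}$-complete to decide whether $G$ has a vertex cover of size at most $t$.
\end{proposition}

Take such a pair $(G,t)$.
Label the vertices by even numbers, so that $V=\{2,4,\ldots,2p\}$, and write each edge as a pair $(u,v)$ with $u<v$.
Put
\[
q:=2p+1,\qquad L:=\lceil 3/\gamma\rceil,\qquad k:=q^2,\qquad m:=|V|+|E|-t.
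\]
We describe the instance for $d=\frac34$; for any other $d$, multiply all locations by $\frac{4d}{3}$.

First, the locations (see Figure~\ref{fig.grid}).
At each point of $[q]^2$, place a \textbf{town} of $2L+1$ voters.
Midway between each two towns at distance $1$, place a \textbf{farm} with a single voter, and call it \textbf{adjacent} to those two towns.
A town thus has up to four adjacent farms, which come in two \textbf{opposite} pairs: east and west, north and south.
For $i\in[q]$, we call the line $y=i$ \textbf{row} $i$ and the line $x=i$ \textbf{column} $i$.
Each farm lies on exactly one of these $2q$ lines.

Next, the preferences.
\textbf{Mark} the \textbf{vertex town} $(v,v)$ for each $v\in V$ and the \textbf{edge town} $(u,v)$ for each $(u,v)\in E$.
Give preference $1$ to
\begin{itemize}
\item $L+1$ voters in each marked town,
\item $L-1$ voters in each unmarked town, and
\item the voters at the west and north farms of each edge town.
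\end{itemize}
Everyone else has preference $0$.
This completes the construction.

\begin{figure}
\begin{center}
\begin{tikzpicture}[scale=1.1]
\begin{scope}[line width=7pt,line cap=round,black!20]
\foreach \y/\h in {1/1,2/2,3/1,4/1,5/1,6/6,7/1}{
  \foreach \x in {1,...,7}{
    \ifnum\x<\h\relax \draw (\x,\y) -- ++(0.5,0);\fi
    \ifnum\x>\h\relax \draw (\x,\y) -- ++(-0.5,0);\fi}}
\foreach \x/\h in {1/7,2/2,3/7,4/7,5/7,6/6,7/7}{
  \foreach \y in {1,...,7}{
    \ifnum\y<\h\relax \draw (\x,\y) -- ++(0,0.5);\fi
    \ifnum\y>\h\relax \draw (\x,\y) -- ++(0,-0.5);\fi}}
\end{scope}
\foreach \a in {1,...,7}{
  \node at (\a,0.45) {\small $\a$};
  \node at (0.45,\a) {\small $\a$};
  \foreach \b in {1,...,6}{
    \draw[fill=white] (\b+0.5,\a) circle (0.06);
    \draw[fill=white] (\a,\b+0.5) circle (0.06);}
  \foreach \b in {1,...,7}{
    \node[draw,fill=white,inner sep=0pt,minimum size=8pt] at (\a,\b) {};}}
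\foreach \v in {2,4,6}{
  \node[draw,thick,fill=white,inner sep=0pt,minimum size=13pt] at (\v,\v) {\scriptsize V};}
\foreach \u/\v in {2/4,4/6}{
  \node[draw,thick,fill=white,inner sep=0pt,minimum size=13pt] at (\u,\v) {\scriptsize E};
  \fill (\u-0.5,\v) circle (0.07);
  \fill (\u,\v+0.5) circle (0.07);}
\end{tikzpicture}
\end{center}
\caption{\label{fig.grid}
The instance for the path with edges $(2,4)$ and $(4,6)$.
Squares are towns, with vertex towns labeled V and edge towns labeled E.
Circles are farms, black for preference $1$ and white for preference $0$.
Gray bars show the map that the proof of Lemma~\ref{lem.fair} builds from the vertex cover $\{4\}$.
The town $(2,6)$ has to take its east and south farms, so it would lose even if it were made an edge town.}
\end{figure}

\begin{lemma}
\label{lem.legal}
A map for this instance is legal if and only if each district consists of one whole town and a set of adjacent farms (possibly empty), no two of which are opposite.
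\end{lemma}

\begin{proof}
Suppose (F3) holds.
Distinct towns are at distance at least $1>d$, so no district meets two towns.
Since there are $k$ towns and $k$ districts, each district contains exactly one whole town.
A farm is at distance more than $1$ from every nonadjacent town, and opposite farms are at distance $1$ from each other.
Hence the districts have the stated form.

Conversely, suppose the districts have this form.
Each one has at most two farms and has diameter at most $\frac{\sqrt2}{2}<\frac34$, which gives (F3).
All district sizes lie in $[2L+1,2L+3]$, and so does their average $\frac nk$.
Thus $\big||D_l|-\frac nk\big|\leq2\leq\gamma(2L+1)\leq\gamma\frac nk$, which gives (F1).
For (F2), note that the hull of each district lies in the closed disk of radius $\frac12$ about its town.
Two of these disks can meet only at a farm.
That farm is an extreme point of both disks, so it lies in the hull of either district only if that district contains its voter.
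At most one of them does.
\end{proof}

\begin{lemma}
\label{lem.fair}
The instance has a fair legal map if and only if $G$ has a vertex cover of size at most $t$.
\end{lemma}

\begin{proof}
In a legal map, say that a town \textit{takes} the farms in its district.
Say that it \textit{wins} if preference $1$ has a strict majority in this district, and that it \textit{loses} otherwise.
Before farms are counted, preference $1$ leads by one vote in each marked town and trails by three in each unmarked town.
A town takes at most two farms, so unmarked towns always lose.
Therefore, a legal map is fair exactly when at most $t$ of the $|V|+|E|$ marked towns lose.

The coordinates of a marked town are even and less than $q$.
Hence every marked town has all four adjacent farms, and no farm is adjacent to two marked towns.
In particular, all farms adjacent to a vertex town have preference $0$, as do the east and south farms of an edge town.
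Since a town takes at most two farms, it follows that
\begin{itemize}
\item[(i)] a vertex town wins if and only if it takes no farm,
\item[(ii)] an edge town wins if it takes its west farm or its north farm, and
\item[(iii)] an edge town loses if it takes both its east farm and its south farm.
\end{itemize}

Let $C$ be a vertex cover with $|C|\leq t$.
For each $v\in V\setminus C$, give each farm in row $v$ or column $v$ to the adjacent town that is farther from $(v,v)$.
In every other row, give each farm to the town on its east, and in every other column, give each farm to the town on its south.
No town takes opposite farms, so this map is legal by Lemma~\ref{lem.legal}.
By (i), the town $(v,v)$ wins for every $v\in V\setminus C$.
An edge town $(u,v)$ takes its west farm if $v\in C$ and its north farm if $u\in C$, so it wins by (ii).
At most $|C|$ marked towns lose, and the map is fair.

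Conversely, take a fair legal map, and let $C\subseteq V$ be the set of first coordinates of the marked towns that lose.
Then $|C|\leq t$.
Suppose some edge $(u,v)$ has no endpoint in $C$, so that the towns $(u,u)$, $(v,v)$ and $(u,v)$ all win.
By (i), the town $(v,v)$ does not take its west farm, so $(v-1,v)$ takes this farm, which lies to its east.
By Lemma~\ref{lem.legal}, the town $(v-1,v)$ then cannot take its own west farm.
Continuing westward, every town $(x,v)$ with $x<v$ takes its east farm.
The same argument, going northward from $(u,u)$, shows that every town $(u,y)$ with $y>u$ takes its south farm.
Since $u<v$, the town $(u,v)$ takes both its east and south farms, and so it loses by (iii).
This contradiction shows that $C$ is a vertex cover.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
The instance has fewer than $(2L+3)q^2$ voters, and before scaling, their coordinates are multiples of $\frac12$ in $[1,q]$.
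It can therefore be written down in polynomial time.
Take the promise to be the set of instances produced by the reduction.
By Proposition~\ref{prop.karp} and Lemma~\ref{lem.fair}, fair $(\gamma,d)$-legal redistricting is $\mathsf{NP}$-hard under this promise, and hence in general.
On the other hand, the answer to $(\gamma,d)$-legal redistricting is always yes under the promise: by Lemma~\ref{lem.legal}, assigning each voter at $(x,y)$ to the district of the town $(\lceil x\rceil,\lfloor y\rfloor)$ produces a legal map.

For membership in $\mathsf{NP}$, use the map as a certificate, noting that (F1) forces $k\leq n$.
One checks (F1) and (F4) by counting, (F3) by comparing squared distances, and, as observed in~\cite{KMV}, (F2) by solving a linear feasibility problem for each pair of districts.
\end{proof}

We close with two observations about these instances.
First, it is remarked in~\cite{KMV} that hardness holds even for a party with more than $\frac{1-\gamma}{2}n$ votes that asks for only $o(k)$ seats.
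Our proof recovers this as well.
The share of voters with preference $1$ is at least $\frac{L-1}{2L+3}$, which exceeds $\frac{1-\gamma}{2}$ because $\gamma(2L+3)>5$.
Also, both lemmas hold for any $q>2p$ with the same proofs, and the choice $q=3p^2$ gives $m\leq p^2<\sqrt{k}$.

Second, the legal maps are easy to count and to sample.
Each row or column has $q$ towns and $q-1$ farms, and each town takes at most one of these farms, so exactly one town takes none.
All farms on the line are then sent away from that town.
By Lemma~\ref{lem.legal}, these $2q$ towns may be chosen independently, one on each line.
Up to relabeling districts, there are thus exactly $q^{2q}$ legal maps, and $2q$ independent uniform draws from $[q]$ produce a uniformly random one.
Deciding whether any of them is fair is nevertheless $\mathsf{NP}$-hard.

\begin{thebibliography}{WW}

\bibitem{Altman}
M.\ Altman,
The computational complexity of automated redistricting:\ Is automation the answer?,
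Rutgers Comput.\ Tech.\ Law J.\ 23 (1997) 81--142.

\bibitem{CP}
M.\ Chrobak, T.\ H.\ Payne,
A linear-time algorithm for drawing a planar graph on a grid,
Inform.\ Process.\ Lett.\ 54 (1995) 241--246.

\bibitem{CHS}
G.\ Chuang, O.\ Hanguir, C.\ Stein,
Drawing competitive districts in redistricting,
arXiv preprint arXiv:2404.10964 (2024).

\bibitem{Cygan}
M.\ Cygan, F.\ V.\ Fomin, \L.\ Kowalik, D.\ Lokshtanov, D.\ Marx, M.\ Pilipczuk, M.\ Pilipczuk, S.\ Saurabh,
Parameterized Algorithms,
Springer, 2015.

\bibitem{Dippel}
J.\ Dippel, M.\ Dupr\'e la Tour, A.\ Niu, S.\ Roy, A.\ Vetta,
Gerrymandering planar graphs,
Proc.\ AAMAS (2024); arXiv:2312.14721.

\bibitem{EFPS}
E.\ Eiben, F.\ V.\ Fomin, F.\ Panolan, K.\ Simonov,
Manipulating districts to win elections:\ Fine-grained complexity,
Proc.\ AAAI (2020); arXiv:2002.07607.

\bibitem{Karp}
R.\ M.\ Karp,
Reducibility among combinatorial problems,
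in:\ Complexity of Computer Computations, Plenum, 1972, 85--103.

\bibitem{KMV}
R.\ Kueng, D.\ G.\ Mixon, S.\ Villar,
Fair redistricting is hard,
Theoret.\ Comput.\ Sci.\ 791 (2019) 28--35; arXiv:1808.08905.

\bibitem{MNV}
M.\ Mahajan, P.\ Nimbhorkar, K.\ Varadarajan,
The planar $k$-means problem is NP-hard,
Theoret.\ Comput.\ Sci.\ 442 (2012) 13--21.

\bibitem{Marx}
D.\ Marx,
On the optimality of planar and geometric approximation schemes,
Proc.\ FOCS (2007) 338--348.

\bibitem{PT}
C.\ Puppe, A.\ Tasn\'adi,
A computational approach to unbiased districting,
Math.\ Comput.\ Modelling 48 (2008) 1455--1460.

\end{thebibliography}
\end{document}
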